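\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\act}{\mathsf{A}}
\newcommand{\traf}{\mathsf{F}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\hist}{hist}

\title{The Price of Re-reading:\\ Where the Quadratic Energy Floor for Attention Ends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does exact attention still cost quadratic energy when a machine may look at its old tokens again? In Bergach's model, working bits pay rent, moved bits pay fare, and the input is held for free. There, decoding $T$ tokens of dimension $d$ costs $\Omega(dT^2)$, provided that no token is ever re-read. We remove that proviso and find where the square ends. Let $d\ge\log_2T$ and let working storage be volatile. A decoder that fetches each value $\rho\le T/4096$ times on average pays $\Omega(dT^2/\rho)$. A decoder that can read $O(d)$ input bits at a time pays $\Omega(dT^2)$, however often it re-reads. Every decoder pays $\Omega(dT^{3/2})$. So the exponent $2$ survives if either the re-reading or the number of input ports is $T^{o(1)}$.

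This threshold is sharp. For binary tokens of dimension $\lceil\log_2T\rceil$ and every $\eps>0$, a decoder with $T^{\eps}$ ports and $\rho\le T^{\eps}$ computes exact attention for a total of $T^{2-\delta}$, where $\delta>0$ depends on $\eps$. With more ports and more re-reading, the square fails for every fixed integer format and every $d=O(\log T)$: memory, traffic per token and arithmetic per token can all be $T^{1-\delta}$ at once. The upper bounds are deterministic and hold on every input. They are asymptotic, and $\delta$ is very small.
\end{abstract}

\section{Introduction}\label{sec:intro}

A decoder for attention must combine each new query with every earlier key and value. It can keep the earlier tokens and pay for holding them, or fetch them again and pay for moving them. Either plan costs about $T$ per token and $T^2$ in all. It is natural to expect that every mixture of the two costs as much.

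Bergach~\cite{Bergach} turns this expectation into two theorems. The \emph{unconditional meeting floor} gives energy $\Omega(dT^2)$ for every algorithm, on machines that read each input bit once. The \emph{meeting bound} allows fetching, but assumes that each step reads a separate stored representation of each past token. Neither covers a machine that keeps a small code of the past and re-reads a few tokens chosen by the query. The fourth open problem of that paper asks what algebraic reformulations of this kind can achieve.

We prove a floor for these machines. It gives back the unconditional floor when nothing is re-read, and it keeps the exponent $2$ under any subpolynomial amount of re-reading. We then show that the range cannot be widened. At the smallest dimension the floor covers, any polynomial amount of re-reading lowers the exponent of the whole bill, operations included.

The obstacle to such a saving is that tokens lie on the input in their order of arrival. A search structure wants them in another order, and a rearranged copy, or even one pointer per token, already pays quadratic rent. A small index followed through a long chain of reads does not help, because the index pays rent while the chain is followed. Our decoders use rearranged and transformed copies of the input that are not kept between updates. Any entry of such a copy is recovered from one small batch of reads and an index of less than one bit per token.

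\subsection{Results}

Here $p$ is the least power drawn by a live bit, $c$ is the fare per input bit, $\tau_0$ is the access time, $w$ is the word size, and $\Delta t\ge\tau_0$ is the least time per token. A \emph{port} is a station that reads input words. The upper bounds take $w$ polylogarithmic in $T$ and the prices fixed.

\begin{itemize}
\item \textbf{The floor with re-reading (Section~\ref{sec:floor}).} Let $d\ge\log_2T$. An exact decoder that fetches each value $\rho\le 2^{-12}T$ times on average pays rent $\Omega(p\,\Delta t\,dT^2/\rho)$. One with $s$ ports, where $sw\le 2^{-7}dT$, pays rent $\Omega(p\,\tau_0\,dT^2\min\{1,d/(sw)\})$ for every $\rho$. Every exact decoder pays $\Omega(\min\{p\Delta t,c\}\,dT^{3/2})$ (Theorem~\ref{thm:floor}). The case $\rho=1$ is the floor of~\cite{Bergach}, with explicit constants. At $T=2^{17}$ it needs $d\ge17$, where the earlier proof needs $d$ in the thousands.

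\item \textbf{The threshold (Section~\ref{sec:threshold}).} For every $\eps>0$ there is a $\delta>0$ such that binary tokens of dimension $d\le(1+\delta)\log_2T$ are decoded exactly with $T^\eps$ ports, $\rho\le T^\eps$, and a bill of $T^{2-\delta}$ (Theorem~\ref{thm:sharp}). At $d=\lceil\log_2T\rceil$, therefore, the allowance $T^{o(1)}$ cannot be replaced by any fixed power of $T$ (Corollary~\ref{cor:threshold}).

\item \textbf{Every fixed format (Section~\ref{sec:formats}).} For bounded integer entries and $d=O(\log T)$, exact attention is decoded at every temperature with $T^{1-\delta}$ bits of working storage, $T^{1-\delta}$ stations, and polylogarithmic time per token (Theorem~\ref{thm:formats}). The same holds to inverse-polynomial error for bounded fixed-point entries and bounded inverse temperature. In these regimes neither quadratic bound of~\cite{Bergach} survives the removal of its hypothesis.
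\end{itemize}

\subsection{What kind of claim this is}

All results are theorems inside the model of~\cite{Bergach}, and none contradicts a theorem proved there. The upper bounds use the model's convention that the input is held without rent. They give no saving where the keys and values must themselves be kept in volatile memory. They do not exploit the model's unrestricted control function, since all their arithmetic is done by priced operations.

The upper bounds need logarithmic dimension, and their exponents are too small to matter at practical lengths. The threshold is proved sharp only for binary tokens with $d$ near $\log_2T$. We do not find the optimal exponent. For fixed formats and $\log_2T\le d=O(\log T)$ we place it in $[3/2,2)$. The floor tolerates randomness and inverse-polynomial error (Remark~\ref{rem:robust}), but we do not extend it to the constant-factor approximations that~\cite{Bergach} also treats.

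\emph{What is new, and what is borrowed.} The contribution is the re-reading threshold, and the exact decoders whose rent, fare and operations are subquadratic together. The proof of the floor follows the counting method of Borodin and Cook~\cite{BC} and Abrahamson~\cite{Abr}, with cuts at moments of low memory as in Beame and Kornerup~\cite{BK}. The decoders rest on two ideas of Alman and Williams: the non-rigidity of the Walsh--Hadamard matrix~\cite{AW17}, and interpolation around a sampled estimate~\cite{AW15}. Section~\ref{sec:related} gives further credit.

\section{The Model}\label{sec:model}

\noindent\textbf{The setting, informally.} The tokens sit on a free read-only tape. A machine copies words from the tape into working storage and operates on them there. It is billed for each operation, each bit moved, and each bit-second held. We restate the parts of the model of~\cite{Bergach} that the proofs use. Logarithms are to base two.

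\begin{definition}[Machine]\label{def:machine}
\textbf{Storage.} Working storage has one or more levels of one-bit cells, grouped into words of $w$ bits. Each live cell draws power at least $p>0$. The input region is read-only with random access, the output region is write-once and write-only, and neither pays rent. An input word \emph{crosses} into working storage whole, at fare $c>0$ per bit. A live cell is \emph{raw} if it belongs to an unaltered copy of an input word, and \emph{computed} otherwise. Outputs are written from computed cells.

\textbf{Events.} A \emph{move} copies data between levels or regions. A \emph{fire} takes place at a station, reads at most two words, and writes or frees cells. Both are instantaneous. Time advances only during \emph{holds}, and the events between two holds form a \emph{round}.

\textbf{Control.} The \emph{computed string} lists the contents of the computed cells in a fixed order. Its initial value does not depend on the input. It determines which cells are computed. During a hold it also determines which cells are raw and which input words they copy. Each event of a round, and the hold that follows, is determined by the computed string at the start of the round and the words that fires have read since.

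\textbf{Latency.} Two fires of one station are at least $\tau_0$ apart. A fire reads a word at least $\tau_0$ after it was written or moved to the station's level.

\textbf{Bill.} The \emph{action} $\act$ is the integral over time of the number of live bits. The \emph{input traffic} $\traf$ counts the crossings of input bits. The \emph{bill} $E$ is the sum of all rents, fares and operation energies, so that $E\ge p\act+c\traf$.
\end{definition}

The input is a stream of $T$ tokens $(q_t,k_t,v_t)\in(\mathbb R^d)^3$, each in its own words, with entries written in binary fixed point. A stream is \emph{binary} if every entry is $0$ or $1$. For an inverse temperature $\beta$, causal attention is
\[
o_t=\frac{\sum_{j\le t}e^{\beta\ip{q_t}{k_j}}v_j}{\sum_{j\le t}e^{\beta\ip{q_t}{k_j}}}.
\]
A machine is \emph{exact} if its $t$-th output is a nonempty string that determines $o_t$ under a fixed rule. The floor holds for every such rule. Our exact decoders output the \emph{score polynomial}
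\begin{equation}\label{eq:poly}
\Pi_t(z)=\sum_{j\le t}z^{\ip{q_t}{k_j}}\,\bar v_j,\qquad \bar v_j=(1,v_j).
\end{equation}
For bounded integer entries and $d=O(\log T)$, this vector of Laurent polynomials has polylogarithmically many bits. Setting $z=e^\beta$ and dividing by the first coordinate gives $o_t$, for any $\beta$.

\begin{definition}[Decoder]\label{def:decoder}
\emph{Step} $t$ begins when a word of token $t$ first crosses, and lasts until the next step begins or the run ends. A machine is a \emph{decoder} if the steps occur in order and output $t$ is written during step $t$. Old tokens may cross again at any time. Let $\Delta t$ be the least duration of a step other than the last.

A \emph{port} is a station that ever reads a raw word. The \emph{value bit} of an entry of $v_t$ is the bit in which the numbers $0$ and $1$ differ. If value bits cross $\traf_v$ times in a run, its \emph{re-reading factor} is $\rho=\max\{1,\traf_v/(dT)\}$.
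\end{definition}

The streaming machines of~\cite{Bergach} have $\rho=1$. Their definition says only that output $t$ is finished before token $t+1$ crosses. The proof there also takes the output to be written after its query has arrived, and we have made this explicit. An exact decoder has $\Delta t\ge\tau_0$: since $o_t$ depends on $v_t$, some fire must read token $t$ during step $t$.

We describe decoders as deterministic parallel programs with concurrent reads and exclusive writes, on registers of $\log^{O(1)}T$ bits. The notation $\tO$ hides factors $\log^{O(1)}T$. A computation has \emph{load} $Z$ if it uses $\tO(Z)$ processors and scratch registers for $\tO(1)$ parallel instructions. Sums, prefix sums and compaction of $Z$ items have load $Z$. All upper bounds use one working level, fixed prices, $w\le\log^{O(1)}T$, and sufficiently large $T$.

\begin{lemma}[Realization]\label{lem:real}
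Suppose a computation has load $Z$, reads $m\le Z$ tokens in $O(1)$ batches, and runs while $Z'$ other bits are kept. A machine with $s\le Z+Z'$ ports performs it with $\tO(Z+Z')$ live bits and stations, in time $\tau_0\,\tO(1+m/s)$. Its bill is $\tO((Z+Z')(1+m/s))$.
\end{lemma}

The proof is a direct simulation, given in Appendix~\ref{app:real}.

\section{The Floor: A Little Re-reading Saves Little}\label{sec:floor}

The argument of~\cite{Bergach} uses queries that each pick out one known token. A machine that re-reads answers such a query by fetching that token. We need queries that stay hard after any half of the values has been fetched.

Let $T\ge2^{12}$, $d\ge\log T$ and $\beta\ne0$. Let $n=2^\nu$ be the power of two with $T/4<n\le T/2$. List $\{0,1\}^\nu$ as $u_1,\dots,u_n$, padded with zeros to dimension $d$, and draw $V$ uniformly from $\{0,1\}^{n\times d}$. For $1\le j\le n$, token $j$ is $(0,u_j,V_j)$ and token $n+j$ is $(u_j,0,0)$. Any later tokens are zero. Call this distribution $\mu$, and call outputs $n+1,\dots,2n$ the \emph{tests}. They are
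\[
o_{n+i}=\frac{(WV)_i}{Z_i},\qquad
W=\begin{pmatrix}1&1\\1&e^\beta\end{pmatrix}^{\otimes\nu},\qquad
Z_i=i+\sum_jW_{ij}.
\]
Only $V$ is random, so test $i$ determines row $i$ of $WV$.

\begin{lemma}[Rank]\label{lem:rank}
For all row sets $I$ and column sets $J$, $\rank W_{I,J}\ge|I||J|/n$.
\end{lemma}

\begin{proof}
We use induction on $\nu$, the case $\nu=0$ being trivial. Write
$W=\left(\begin{smallmatrix}W'&W'\\W'&e^\beta W'\end{smallmatrix}\right)$.
Split $I$ and $J$ accordingly into $I_0,I_1,J_0,J_1\subseteq[n/2]$, and choose $b$ with $|J_b|\ge|J_{1-b}|$.

Project the row space of $W_{I,J}$ onto the columns in half $b$. The image is the row space of $W'_{I_0\cup I_1,J_b}$. For $i\in I_0\cap I_1$, the two rows indexed by $i$ have a combination that vanishes on half $b$ and equals row $i$ of $W'$ on the other half, because $e^\beta\neq1$. So the kernel has dimension at least $\rank W'_{I_0\cap I_1,J_{1-b}}$. Hence
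\[
\rank W_{I,J}\ge\frac2n\bigl(|I_0\cup I_1|\,|J_b|+|I_0\cap I_1|\,|J_{1-b}|\bigr)\ge\frac{|I||J|}{n}.
\]
The last step uses $2(a_1b_1+a_2b_2)\ge(a_1+a_2)(b_1+b_2)$ for $a_1\ge a_2$ and $b_1\ge b_2$.
\end{proof}

\begin{lemma}[Stretch]\label{lem:stretch}
Fix a decoder that is exact on binary streams. With probability at least $1-2/T$ under $\mu$, its run has the following property. Take any stretch of the run that starts at the end of a hold with $m$ live bits, or at the initial state with $m=0$. If its fires read at most $nd/2$ distinct bits of $V$, and it contains all the writes of $r$ consecutive tests, then $r\le4m/d+4$.
\end{lemma}

\begin{proof}
Consider a decision tree that reads at most $nd/2$ bits of $V$ and guesses the rows of $WV$ in a fixed set $I$ of size $r$. At a leaf, let $J_1,\dots,J_d$ be the unread positions in the columns of $V$. Conditioned on the leaf, these bits are independent and uniform. A real linear system of rank $\varrho$ is satisfied by at most a $2^{-\varrho}$ fraction of the Boolean vectors. By Lemma~\ref{lem:rank}, the guess is right with probability at most
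\begin{equation}\label{eq:tree}
\prod_{a=1}^d2^{-r|J_a|/n}\le2^{-rd/2}.
\end{equation}

Put $r_m=\lceil4m/d\rceil+4$. For each computed string $\omega$ that occurs at the end of a hold, and each interval $I$ of $r_{|\omega|}$ tests, define a tree as follows. It simulates the machine from $\omega$ and queries a bit of $V$ whenever a fire reads it. This is possible because $\omega$ determines which input words the raw cells copy, and the rest of the input is fixed. The tree stops before its number of distinct queries would exceed $nd/2$, or when the simulation halts or becomes undefined. It then guesses from what has been written for the tests in $I$. If that is meaningless, or the simulation never stops, it guesses arbitrarily. Define trees for the initial state in the same way, with intervals of length $r_0$.

There are at most $2^m$ strings of length $m$ and at most $n$ intervals of each length. By \eqref{eq:tree}, the probability that some tree is right is at most
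\[
n\Bigl(1+\sum_{m\ge0}2^{m}2^{-2m}\Bigr)2^{-2d}=3n\,2^{-2d}<2/T.
\]
Suppose no tree is right, and take a stretch as in the statement. If it starts at a hold, its computed string $\omega$ has length at most $m$, and the simulation from $\omega$ follows the true run through the whole stretch. Thus $r\ge r_{|\omega|}$ would make a tree right. So $r\le r_m-1\le4m/d+4$. The initial state is handled in the same way.
\end{proof}

\begin{theorem}[Meeting floor with re-reading]\label{thm:floor}
Let $T\ge2^{12}$, $d\ge\log T$ and $\beta\ne0$. For every decoder that is exact on binary streams, the following hold together with probability at least $1-2/T$ under $\mu$.
\begin{enumerate}
\item[(a)] If $\rho\le2^{-12}T$, then $\act\ge2^{-14}\,\Delta t\,dT^2/\rho$, for any number of ports.
\item[(b)] If there are $s$ ports and $sw\le2^{-7}dT$, then $\act\ge2^{-13}\,\tau_0\,dT^2\min\{1,d/(sw)\}$, for any $\rho$.
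\item[(c)] In all cases $E\ge2^{-14}\min\{p\Delta t,c\}\,dT^{3/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a run with the property of Lemma~\ref{lem:stretch}.

(a) Let $r=\lfloor n/(64\rho)\rfloor-1$. Since $n/(64\rho)>16$, we have $r-4\ge n/(128\rho)$. For $n\le t\le2n-r$, let $m_t$ be the least live count over the holds of step $t$, and let $f_t$ count the crossings of value bits in steps $t,\dots,t+r$. Then
\[
\sum_tf_t\le(r+1)\rho\,dT\le n^2d/16.
\]
So $f_t>nd/4$ for at most $n/4$ values of $t$. There are at least $3n/4$ values in all, so $f_t\le nd/4$ for at least $n/2$ of them.

Take such a $t$, and the stretch from the hold attaining $m_t$ to the end of step $t+r$. It contains all the writes of $r$ tests. Every bit of $V$ read in it was live at its start or crossed during it, so at most $m_t+f_t$ such bits are read. Hence either $m_t>nd/4$, or Lemma~\ref{lem:stretch} gives $m_t\ge(r-4)d/4$. In both cases $m_t\ge nd/(512\rho)$. Therefore
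\[
\act\ge\Delta t\sum_tm_t\ge\frac{\Delta t\,n^2d}{1024\rho}\ge2^{-14}\,\frac{\Delta t\,dT^2}{\rho}.
\]

(b) A round reads at most $2sw\le nd/16$ bits of $V$. Cut the sequence of rounds into \emph{phases}, closing a phase as soon as its fires have read $nd/8$ distinct bits of $V$. This gives $P$ complete phases and possibly one incomplete phase. Each reads at most $nd/4$ distinct bits of $V$.

In a closed time interval of length $x$ the ports read at most $2sw(x/\tau_0+1)$ bits. So the first and last rounds of a complete phase are separated by at least
\[
\tau_0\Bigl(\frac{nd}{16sw}-1\Bigr)\ \ge\ \theta:=\frac{\tau_0\,nd}{32sw}\ \ge\ \tau_0.
\]
Let $m_j$ be the least live count over the holds between these two rounds of phase $j$. Then $\act\ge\theta\sum_jm_j$.

Consider the tests whose last write is in phase $j+1$. They are consecutive, and all but the first are written wholly in that phase. Apply Lemma~\ref{lem:stretch} from the hold attaining $m_j$ to the end of phase $j+1$. It shows that there are at most $4m_j/d+5$ such tests. Applied from the initial state, it shows that phase $1$ finishes at most four. Hence
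\[
n\le4+5P+\frac4d\sum_{j=1}^Pm_j.
\]
If $P\le n/20$, then $\sum_jm_j\ge nd/8$, and $\act\ge\tau_0n^2d^2/(256sw)\ge2^{-12}\tau_0d^2T^2/(sw)$.

Suppose instead that $P>n/20$. A bit read by a fire has been live for the preceding time $\tau_0$. Distinct odd-numbered phases are at least $\theta\ge\tau_0$ apart. Each complete one therefore contributes its own $\tau_0nd/8$ to the action. This gives $\act\ge\tau_0Pnd/16\ge\tau_0n^2d/320\ge2^{-13}\tau_0dT^2$.

(c) If $\rho\le\min\{\sqrt T,2^{-12}T\}$, use (a) and $E\ge p\act$. Otherwise $\rho>1$ and $\rho>2^{-12}\sqrt T$, so $E\ge c\traf_v=c\rho\,dT\ge2^{-12}c\,dT^{3/2}$.
\end{proof}

\noindent\textbf{In words.} A machine that re-reads at rate $\rho$ answers about $T/\rho$ queries before it has seen half of the values again. The information in those answers must largely have been in storage already, and it paid rent there.

\begin{remark}[Error and randomness]\label{rem:robust}
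For $\beta=\ln2$, the matrix $WV$ is integral and $Z_i<T^2/2$. An output with error at most $T^{-2}$ in each coordinate then determines $(WV)_i$, so the theorem holds for such outputs too. For a randomized decoder, fix the coins. The event that no tree is right is defined whether or not the decoder errs. If the whole output is correct with probability $\gamma$, the three bounds hold with probability at least $\gamma-2/T$.
\end{remark}

\section{Rearranging Without Keeping}\label{sec:tool}

Both decoders use one tool. It gives access to a transformed copy of an array while keeping much less than the array. The tool starts from the theorem of Alman and Williams~\cite{AW17} that the Walsh--Hadamard matrix is close to a matrix of low rank. We include a short proof, by the factorization method of~\cite{Alman21}.

Let $K=2^h\ge2$. Let $H$ be the matrix over $\mathbb F_3$ with entries $(-1)^{\ip xy}$, for $x,y\in\{0,1\}^h$.

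\begin{lemma}[Alman--Williams]\label{lem:had}
For every $\theta>0$ there is a $\gamma>0$ such that, for every $K$, we can write $H=R+S$ with $\rank R\le4K^{1-\gamma}$ and at most $K^\theta$ nonzero entries in each row of $S$.
\end{lemma}

\begin{proof}
Read vectors as subsets of $[h]$, and put $Y_{x,u}=1$ if $u\subseteq x$ and $0$ otherwise. Then $(YY^{\mathsf T})_{x,y}=2^{|x\cap y|}$, so $H=YY^{\mathsf T}$ over $\mathbb F_3$. Choose $0<\alpha\le1/4$ with $2\mathrm H_2(2\alpha)\le\theta$, where $\mathrm H_2$ is binary entropy.

Obtain $Y_0$ from $Y$ by zeroing the rows with $|x|>(\frac12+\alpha)h$ and the columns with $|u|<(\frac12-\alpha)h$. By Hoeffding's inequality, $\rank(Y-Y_0)\le2Ke^{-2\alpha^2h}$. A nonzero entry of $Y_0$ has $u\subseteq x$ and $|x\setminus u|\le2\alpha h$. So each row and column of $Y_0$ has at most $K^{\mathrm H_2(2\alpha)}$ nonzero entries. Take
\[
S=Y_0Y_0^{\mathsf T},\qquad R=(Y-Y_0)Y^{\mathsf T}+Y_0(Y-Y_0)^{\mathsf T},\qquad\gamma=2\alpha^2.\qedhere
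\]
\end{proof}

A \emph{record} is a string of $\tO(1)$ bits. Consider an array of $N=K^L$ records, $L\ge3$, whose positions are written as $L$ digits in base $K$. A \emph{pass} names three of the digits and splits the array into groups of $K^3$ entries that agree on all the others. It replaces the contents of each group by a function of those contents and of the other digits. That function need not be linear, but it must have load $K^6$.

\begin{lemma}[Passes]\label{lem:pass}
Fix $L\ge3$ and $D\ge1$. There is a $\delta>0$ such that the following holds for every composition $\Phi$ of $D$ passes. From an array $f$ one can build, with load $NK^3$, an index of $\tO(N^{1-\delta})$ bits. Given the index, any entry of $\Phi(f)$ can be computed with load $K^7$ from at most $K^4$ entries of $f$. Their positions depend only on the position requested.
\end{lemma}

\begin{proof}
Call the three lowest digits \emph{inner} and the rest \emph{outer}. A \emph{block} is a set of $K^3$ entries that agree on the outer digits, and a \emph{block step} is a pass on the inner digits. Any pass can be done by at most three exchanges of an inner digit with an outer one, a block step, and the same exchanges undone.

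An exchange of an inner digit $x$ with an outer digit $y$ moves positions by three maps:
\[
(x,y)\mapsto(x\oplus y,y),\qquad(x,y)\mapsto(x,x\oplus y),\qquad(x,y)\mapsto(x\oplus y,y).
\]
The first and third are block steps. For the second, regard each record as a vector over $\mathbb F_3$, where $K$ is invertible. For any array $g$, with the other digits suppressed,
\[
g(x,x\oplus y)=\sum_u(-1)^{\ip yu}\cdot K^{-1}(-1)^{\ip xu}\cdot\sum_{y'}(-1)^{\ip u{y'}}g(x,y').
\]
This is a multiplication by $H$ along the outer digit, a block step, and a second multiplication by $H$. Thus $\Phi$ is a composition of $O(D)$ block steps and at most $12D$ multiplications by $H$ along outer digits.

Apply Lemma~\ref{lem:had} with $\theta=1/(12D)$, and factor $R=R_1R_2$, where $R_2$ has $\rank R$ rows. To build the index, run the whole composition on $f$. At each multiplication by $H$, apply $R_2$ along the same digit to the incoming array and store the result. Store $R_1$ and $S$ as well. A block step has load $(N/K^3)K^6$ and a multiplication has load $NK$. The index has $\tO(NK^{-\gamma}+K^2)$ bits, so $\delta=\min\{\gamma/L,1/3\}$ suffices.

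To obtain a block of $\Phi(f)$, work backwards. An output block of a block step needs one input block. Since $H=R_1R_2+S$, an output block of a multiplication is a linear combination of at most $K$ stored blocks and at most $K^\theta$ input blocks. The choice of these blocks does not depend on the data. The requests form a tree of constant depth with at most $K^{12D\theta}=K$ nodes on each level. Its leaves are blocks of $f$ and contain at most $K^4$ entries. Read them, and evaluate the tree upwards. Every node obtains its true intermediate block, at load at most $K^6$.
\end{proof}

We use Leighton's columnsort~\cite{Leighton} in the following form. Let $r$ be an even multiple of $K$ with $r\ge2(K-1)^2$. Then these operations sort any $r\times K$ matrix into column-major order:
\begin{enumerate}
\item sort each column, then read the entries in column-major order and write them back in row-major order;
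\item sort each column, then apply the inverse of that permutation;
\item sort each column;
\item sort each of the $K-1$ windows made of the lower half of a column and the upper half of the next.
\end{enumerate}

\begin{corollary}[Sorted access]\label{cor:sort}
For every $0<\eps<1$ there is a $\delta>0$ such that every array of $M$ records has an index of $\tO(M^{1-\delta})$ bits with the following property. For any $i$, the $i$-th smallest record can be found with load $M^\eps$ from the index and one batch of $O(M^\eps)$ entries of the array. The index, and the sorted array itself, can be built with load $M^{1+\eps}$.
\end{corollary}

\begin{proof}
Let $L=\lceil7/\eps\rceil$, and let $K\ge2$ be the least power of two with $K^L\ge M$. Then $K^L=O(M)$ and $K^7=O(M^\eps)$. Pad the array with maximal dummy records. By Lemma~\ref{lem:pass}, it suffices to sort with a number of passes that depends only on $L$.

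We show, for $3\le j\le L$, that such a number of passes on the $j$ lowest digits sorts every aligned segment of length $K^j$. For $j=3$, one pass compares all pairs in a group and places each record at its rank, breaking ties by position. For the induction, view a segment of length $K^{j+1}$ as a matrix with $r=K^j\ge2(K-1)^2$ rows, and run columnsort. The column sorts are given by induction. The permutations in operations 1 and 2 rotate the $j+1$ digits, so each is $j$ exchanges of two digits, and each exchange is one pass.

For operation 4, shift the segment cyclically by $r/2$, sort every column except the first, and shift back. A shift changes only the top two of the $j+1$ digits, so it is one pass. The passes that sort a column may depend on the column's number, so they can leave the first column alone.
\end{proof}

\noindent\textbf{In words.} Moving data between blocks can be written with Hadamard transforms. Each transform has a dense part of low rank, which is cheap to keep, and a sparse part, which is cheap to redo. All the reads are known in advance, so the index does not pay rent through a long chain of them.

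\section{The Threshold: Polynomial Re-reading Breaks the Square}\label{sec:threshold}

\begin{theorem}[Subquadratic decoding with little re-reading]\label{thm:sharp}
For every $0<\eps\le1/4$ there is a $\delta>0$ such that the following holds for $d\le(1+\delta)\log T$. There is a deterministic decoder with at most $T^\eps$ ports and $T^{1+\eps}$ working cells that is exact on binary streams, for every $\beta$. On every such stream it has
\[
\traf\le T^{1+\eps}\qquad\text{and}\qquad E\le T^{2-\delta}.
\]
\end{theorem}

\begin{proof}
Put $\eta=\eps/8$. After every $\lceil T^{1-\eta}\rceil$ steps, the decoder rebuilds an index for the prefix of $t_0$ tokens seen so far. Tokens that arrived since the last rebuild are kept live, and their terms in \eqref{eq:poly} are summed directly with load $T^{1-\eta}$. For a query $q$, the prefix contributes
\[
Q(q)=\sum_{k\in\{0,1\}^d}z^{\ip qk}\hist(k),\qquad\text{where}\quad\hist(k)=\sum_{j\le t_0:\ k_j=k}\bar v_j.
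\]
We give access first to $\hist$ and then to $Q$, keeping neither between rebuilds.

\emph{The histogram.} Read keys as integers. Apply Corollary~\ref{cor:sort}, with exponent $\eta$, to the records $(k_j,j,v_j)$ in lexicographic order. Its index has $\tO(T^{1-\delta_1})$ bits, where $\delta_1>0$ depends only on $\eps$. Cut the sorted order into runs of length $\lceil T^\eta\rceil$. For each run, keep its first key and the sum of $\bar v_j$ over all earlier runs. This takes $\tO(T^{1-\eta})$ bits.

To sum $\bar v_j$ over the keys that are at most $k$, find by binary search the last run whose first key is at most $k$. Fetch that run by sorted access, and add its qualifying terms to the stored sum. If there is no such run, the sum is zero. The entry $\hist(k)$ is a difference of two such sums. So it costs $O(T^{2\eta})$ token reads and load $T^{2\eta}$.

\emph{The table of answers.} Let $L=\lceil14/\eta\rceil$, and pad keys and queries with zeros until $L$ divides $d$. Put $K=2^{d/L}$ and $N=K^L$. For $\delta\le1$ we have $N=O(T^{1+\delta})$ and $K^7=O(T^\eta)$.

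The matrix $(z^{\ip qk})$ is the $L$-th Kronecker power of the $K\times K$ matrix of the same form. As in Yates's algorithm~\cite{Yates}, $Q$ is therefore obtained from $\hist$ by $L$ passes, each multiplying along one digit. Every intermediate entry is a vector of polynomials of degree at most $d$ with integer coefficients in $[0,T]$, so it is a record. Lemma~\ref{lem:pass} gives an index of $\tO(N^{1-\delta_2})$ bits, where $\delta_2>0$ depends only on $\eps$. One entry $Q(q)$ needs at most $K^4$ entries of $\hist$. Hence it costs $O(T^{3\eta})$ token reads, all in one batch, and load $T^{3\eta}$.

\emph{The bill.} Choose $\delta>0$ so that
\[
2\delta\le\min\{\eta,\delta_1\}\qquad\text{and}\qquad(1+\delta)(1-\delta_2)\le1-2\delta,
\]
and use $s=\lfloor T^\eps\rfloor$ ports. Outside rebuilds, both the storage and the load are $\tO(T^{1-2\delta})$, and a step reads $O(s)$ tokens. By Lemma~\ref{lem:real}, the $T$ steps cost $\tO(T^{2-2\delta})$ together.

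A rebuild first copies at most $T$ tokens through the ports, for a bill of $\tO(T^2/s)=\tO(T^{2-8\eta})$. It then sorts the copy, forms $\hist$ by prefix sums and binary searches, and builds the indices. This needs no further reads and has load $T^{1+\eta}+NK^3=O(T^{1+2\eta})$. It then frees everything except the indices and the data on runs. There are at most $T^\eta$ rebuilds, so they cost $\tO(T^{2-7\eta}+T^{1+3\eta})$ together.

The total bill is $\tO(T^{2-2\delta})\le T^{2-\delta}$. The traffic is $\tO(T^{1+3\eta})$ and the peak storage is $\tO(T^{1+2\eta})$. Both are at most $T^{1+\eps}$.
\end{proof}

\begin{corollary}[The re-reading threshold]\label{cor:threshold}
Consider exact decoders for binary streams with $d=\lceil\log T\rceil$, $\beta\ne0$, $w\le\log^{O(1)}T$ and fixed prices. Take $\rho$ and $E$ in the worst case over streams.
\begin{enumerate}
\item[(a)] If $\min\{\rho,s\}\le T^{o(1)}$, then $E\ge T^{2-o(1)}$.
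\item[(b)] For every $\eps>0$, some decoder has $\max\{\rho,s\}\le T^\eps$ and $E\le T^{2-\Omega(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:floor}(a,b) and $\Delta t\ge\tau_0$. Part (b) is Theorem~\ref{thm:sharp}, since $\rho\le\max\{1,\traf/T\}$.
\end{proof}

\noindent\textbf{In words.} From time to time the machine works out the answer to every possible query and then discards almost all of the result. What it keeps is enough to recover any one answer from a few old tokens.

\section{Every Fixed Format: Moments and Exceptions}\label{sec:formats}

In larger dimension a table of all answers is too long to compute. We instead estimate each score from a few coordinates. Near its estimate, the weight of a token is a polynomial of low degree in its score, so most tokens can be summed from a short table of moments. Tokens with a poor estimate are few, and sorted access finds them.

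\begin{theorem}[Subquadratic decoding in logarithmic dimension]\label{thm:formats}
Fix positive integers $a,B,C$. There is a $\delta>0$ such that, for $d\le C\log T$, each task below has a deterministic decoder with at most $T^{1-\delta}$ working cells and $T^{1-\delta}$ stations. On every input it takes time $\tau_0\log^{O(1)}T$ per token and has bill $E\le T^{2-\delta}$.
\begin{enumerate}
\item[(i)] For integer entries in $[-B,B]$ and any $\beta$, compute attention exactly.
\item[(ii)] For fixed-point entries of $\log^{O(1)}T$ bits in $[-B,B]$ and $|\beta|\le B$, compute every coordinate of every $o_t$ within $T^{-a}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Constants.} Choose the following in order. First take $0<\gamma<1$, and then $0<\xi\le\gamma/4$, with
\begin{equation}\label{eq:const}
\bigl(e(1+1/\gamma)\bigr)^{2C\gamma}\le2^{1/8},\qquad
(2eB\xi/\gamma)^\gamma\le e^{-2B^3}2^{-a-1}.
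\end{equation}
Let $G$ be the number of multiples of $1/\lceil B/\xi\rceil$ in $[-B,B]$. Write $\hat k$ for a key rounded to this grid, which moves each coordinate by at most $\xi/B$. Next take positive integers $\ell$ and $g$ with
\[
(\ell G)^{2C/\ell}\le2^{1/8},\qquad G^{2C/g}\le2^{1/8}.
\]
Pad with zeros so that $g\ell$ divides $d$ and $C\log T\le d\le2C\log T$. Put
\[
\lambda=d/g,\qquad\Gamma=\lceil\gamma d\rceil,\qquad\zeta=\xi^2/(2g\ell B^4)<1/2.
\]

Cut the coordinates into $g$ \emph{chunks} of length $\lambda$, and each chunk into groups of length $\ell$. The \emph{label} of a key in a chunk is the restriction of $\hat k$ to that chunk. A \emph{sample} $I$ contains one coordinate from each group, and the \emph{pattern} of a key under $I$ is $\hat k|_I$. Each of the following counts is $O(T^{1/8})$:
\begin{itemize}
\item the number $G^\lambda$ of labels in a chunk;
\item the number $(\ell G)^{d/\ell}$ of pairs of a sample and a pattern;
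\item the number $\binom{d+\Gamma}{\Gamma}\le(e(1+1/\gamma))^{\gamma d+1}$ of monomials of degree at most $\Gamma$.
\end{itemize}

\emph{What is kept.} Divide the stream into epochs of $M=\lceil\sqrt T\rceil$ tokens. The current epoch is kept live and summed directly. Call the tokens of finished epochs \emph{old}. For every sample $I$, pattern $y$, and multi-index $\alpha$ with $|\alpha|\le\Gamma$, keep the exact moment
\[
\mathcal M(I,y,\alpha)=\sum_{j\text{ old}:\ \hat k_j|_I=y}k_j^\alpha\,\bar v_j.
\]
For each finished epoch and each chunk, keep the number of its tokens with each label. Also keep the index of Corollary~\ref{cor:sort}, with exponent $\zeta$, for its records (label, position, token). Let $\delta_1$ be the constant that the corollary supplies.

The moments take $\tO(T^{1/4})$ bits, the counts $\tO(T^{5/8})$, and the indices $\tO(T^{1-\delta_1/2})$. When an epoch ends, updating all three has load $O(MT^{1/4}+M^{1+\zeta})=O(T^{3/4})$.

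\emph{Choosing a sample.} Let $q$ be the current query. For a chunk $X$ and a sample $I$, call a key \emph{exceptional in $X$} if
\[
\Bigl|\ell\sum_{i\in I\cap X}q_i\hat k_i-\sum_{i\in X}q_i\hat k_i\Bigr|>\xi\lambda.
\]
For this query, the condition depends only on $I\cap X$ and the key's label in $X$. For a uniformly random sample, the first term is a sum of $\lambda/\ell$ independent variables in $[-\ell B^2,\ell B^2]$, and the second is its mean. By Hoeffding's inequality, a fixed key is exceptional in $X$ with probability at most
\[
2\exp\bigl(-\xi^2\lambda/(2\ell B^4)\bigr)\le2T^{-\zeta}.
\]
So some choice of $I\cap X$ makes at most $2T^{1-\zeta}$ old tokens exceptional in $X$. The decoder finds such a choice by adding up the stored counts and trying every choice against every label. It does so for each chunk, with total load $T^{5/8}$. This fixes $I$.

\emph{Fetching the exceptions.} Let $\mathcal E$ be the set of old tokens that are exceptional in some chunk. In the sorted order for one epoch and one chunk, each label occupies an interval known from the counts. By prefix sums, list all ranks that belong to exceptional labels. There are at most $2gT^{1-\zeta}$ of them over all epochs and chunks. Fetch them in parallel by sorted access. Each costs $O(M^\zeta)$ in reads and load, so the total is $O(T^{1-\zeta/2})$. Retain a token only for the first chunk in which it is exceptional. This lists $\mathcal E$ without repetition.

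\emph{Summing the rest.} Write $\sigma_j=\ip q{k_j}$ and $y_j=\hat k_j|_I$, and put $\tilde\sigma(y)=\ell\sum_{i\in I}q_iy_i$. Both $\sigma_j$ and $\tilde\sigma(y)$ lie in $[-B^2d,B^2d]$. Rounding a key changes its score by at most $\xi d$. Hence
\begin{equation}\label{eq:window}
|\sigma_j-\tilde\sigma(y_j)|\le2\xi d\qquad\text{for every old }j\notin\mathcal E.
\end{equation}
Let $\phi(\sigma)=z^\sigma$ in task (i) and $\phi(\sigma)=e^{\beta\sigma}$ in task (ii). For polynomials $\pi_y$ of degree at most $\Gamma$, chosen below, the decoder computes
\begin{equation}\label{eq:sum}
\sum_y\ \sum_{j\text{ old}:\ y_j=y}\pi_y(\sigma_j)\,\bar v_j
\ +\ \sum_{j\in\mathcal E}\bigl(\phi(\sigma_j)-\pi_{y_j}(\sigma_j)\bigr)\bar v_j.
\end{equation}
The second sum uses the fetched tokens. The first uses only the moments, at load $T^{1/4}$, because for $r\le\Gamma$
\[
\sum_{j\text{ old}:\ y_j=y}\sigma_j^r\,\bar v_j=\sum_{|\alpha|=r}\binom r\alpha q^\alpha\,\mathcal M(I,y,\alpha).
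\]
In \eqref{eq:sum}, a token of $\mathcal E$ has weight $\phi(\sigma_j)$, and every other old token has weight $\pi_{y_j}(\sigma_j)$.

In task (i), at most $4\xi d+1\le\Gamma+1$ integers lie within $2\xi d$ of $\tilde\sigma(y)$. Let $\pi_y$ interpolate $\phi$ at these integers, with coefficients in $\mathbb Q[z,z^{-1}]$. By \eqref{eq:window}, every old token has its correct weight. Adding the current epoch gives $\Pi_t(z)$.

In task (ii), let $\pi_y$ be the Taylor polynomial of $\phi$ at $\tilde\sigma(y)$ of degree $\Gamma$. By \eqref{eq:window} and \eqref{eq:const}, its error on an old token outside $\mathcal E$ is at most
\[
e^{B^3d}\,\frac{(2B\xi d)^{\Gamma+1}}{(\Gamma+1)!}
\le e^{B^3d}\,(2eB\xi/\gamma)^{\gamma d}
\le e^{-B^3d}\,T^{-a-1}.
\]
Every true weight is at least $e^{-B^3d}$. Round the coefficients of $\pi_y$, and the weights computed directly, to $\tO(1)$ bits, so that every weight has relative error at most $2T^{-a-1}$. Evaluate \eqref{eq:sum} exactly with these rounded numbers, using the same polynomials in both sums, and add the current epoch. The resulting weighted average is within $8BT^{-a-1}$ of $o_t$ in each coordinate. For large $T$, the error after the final division and rounding is at most $T^{-a}$.

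\emph{The bill.} In both tasks all numbers have $\tO(1)$ bits, and each arithmetic operation takes $\tO(1)$ instructions. Put $2\delta=\min\{1/4,\zeta/2,\delta_1/2\}$. The storage, and the load and reads of each step, are $\tO(T^{1-2\delta})$. Apply Lemma~\ref{lem:real} with that many ports, and sum over the $T$ steps.
\end{proof}

\noindent\textbf{In words.} Every old token contributes its weight to the output, yet almost none of them is held or fetched at that step. This is the case that the atomic hypothesis of~\cite{Bergach} excludes. In logarithmic dimension, a machine can drop that hypothesis and remain exact.

\begin{remark}[The saving must depend on the constants]
The program for task (ii) can be simulated sequentially in time $\tO(T^{2-\delta})$. After rescaling, the task covers the instances on which Alman and Song~\cite{AS} prove near-quadratic hardness under the strong exponential time hypothesis. Under that hypothesis, no one $\delta>0$ serves all $a,B,C$ for programs of this kind.
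\end{remark}

\section{Related Work}\label{sec:related}

\emph{Memory and movement for attention.} The closest work is Bergach's~\cite{Bergach}, from which we take the model and the question. Its unconditional floor rests on the one-pass space bound of Haris and Onak~\cite{HO}. Chen et al.~\cite{Chen} and Liberty, Andoni and Kleiner~\cite{LAK} give nearly tight bounds for approximate attention from a summary, with no access to old tokens. Saha and Ye~\cite{SY} bound the I/O of batched algorithms that compute the score matrix. Our decoders never compute most of the scores.

\emph{Small indices over a read-only input.} Theorem~\ref{thm:floor} belongs to the line of time--space and cumulative-memory bounds~\cite{BC,Abr,BK}. The use of submatrix ranks is Abrahamson's, and the union bound over state strings of varying length also appears in~\cite{Bergach}. Part (a) is a tradeoff between redundancy and probes, of the kind studied for systematic data structures~\cite{GM,CKL}. Garg et al.~\cite{Garg} give a general form of the argument that groups consecutive queries and bounds their min-entropy.

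\emph{Rearrangement by coding.} Lemma~\ref{lem:pass} lives in Valiant's common-bits model~\cite{Valiant}. We prove it as a tool and make no claim of priority for it. Storing a low-rank part and recomputing a sparse part is the standard link between rigidity and systematic structures~\cite{NR}. Dvir and Liu~\cite{DL} carry non-rigidity through products with diagonal matrices. Coding against side information is the idea behind~\cite{PRS,MN}. Li, Li and Liu~\cite{LLL} use coded exchanges of registers to speed up external sorting.

Sorted access is closely related to function inversion. Hellman's method~\cite{Hellman} follows long chains of dependent reads, during which an index would pay rent. Non-adaptive inversion is studied in~\cite{CK,GGPS}, and the reporting of all preimages in~\cite{DGYZ}.

\emph{Moments.} Summing a kernel through moments goes back to the fast multipole method~\cite{GR}, and is used for attention in~\cite{AS,Chen}. The device of estimating a sum from a sample and interpolating on a window around the estimate is from~\cite{AW15}. Theorem~\ref{thm:formats} corrects the errors of that device exactly, without keeping the tokens on which they occur.

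\section{Open Problems}

(1) \textbf{The exponent.} For binary tokens with $d=\lceil\log T\rceil$, is the least bill $T^{3/2+o(1)}$?
(2) \textbf{Larger dimension.} Does every decoder pay $T^{2-o(1)}$ once $d$ is a large power of $\log T$?
(3) \textbf{The threshold elsewhere.} For $d=C\log T$ with $C$ large, how much re-reading is needed before the exponent drops? Our bounds leave the range between $T^{o(1)}$ and $T^{1-\delta}$.
(4) \textbf{Practical lengths.} Is there an exact decoder of this kind that saves energy at contexts in use today?

\section{Conclusion}

The quadratic energy floor for exact attention does not need a ban on re-reading. For $d\ge\log T$ and volatile working storage, its exponent survives any subpolynomial amount of re-reading, and any amount at all through subpolynomially many ports. It does need some restriction. For binary tokens of dimension $\lceil\log T\rceil$, any polynomial allowance of both lowers the exponent, and a larger allowance does so for every fixed format in logarithmic dimension. In these regimes, keeping a code of the past and fetching a little of it costs less than either keeping or fetching it all.

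\section*{AI Disclosure}
This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

\appendix
\section{Proof of Lemma~\ref{lem:real}}\label{app:real}

Reserve one buffer word for each port. Keep all computed cells in an initial segment of the remaining storage, extended and shortened in order, so that the length of the computed string identifies them. The segment holds the program, its counters, the kept data and the scratch registers. It also holds a flag and an input address for each buffer. These record which raw words are present during a hold.

Give each processor $\tO(1)$ stations. One instruction on registers of $\tO(1)$ bits is a Boolean circuit of size $\tO(1)$. Evaluate it one layer per round, with holds of length $\tau_0$ between rounds. An indirect access is a fire whose source or destination is named by a computed register, which the control rule allows. A further fire advances the round counter. Thus control consults only counters, flags and addresses, and the latency rule is met.

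To read an input word, move it into a buffer and hold. The buffer's port then copies it into computed cells and frees it. The $m$ tokens occupy $\tO(m)$ words, so $s$ ports read all the batches in $\tO(1+m/s)$ rounds. Outputs are moved from computed words. Our programs read only tokens $1,\dots,t$ in step $t$, and finish output $t$ before touching token $t+1$, so the resulting machines are decoders.

There are $\tO(1+m/s)$ rounds. Each has $\tO(Z+Z')$ fires and moved bits, and is followed by a hold of length $\tau_0$ with $\tO(Z+Z')$ live bits. With fixed prices, this gives the stated bill. \qed

\end{document}
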